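# Compactness and Global Unique Solvability of Quadratic Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study quadratic complementarity problems in which the tensor and the matrix are fixed and the constant vector varies. To each nonnegative point we attach the principal minor of the Jacobian indexed by the support of that point. If this minor vanishes only on a bounded set, then, whatever its signs, all solution sets are compact. If it is positive outside a bounded set, they are also nonempty. If the Jacobian is a $P_0$-matrix throughout the orthant and all solution sets are bounded, then they are all nonempty and contractible. Our main theorem states that three properties are equivalent: there is exactly one solution for every constant vector; there is at most one for every constant vector; the minor is everywhere positive and zero is the only solution for some positive constant vector. No copositivity, monotonicity or $R_0$ assumption is made. This replaces the sufficient conditions of Wang, Hu and Huang by a characterization, and answers a question of Gowda affirmatively in degree two. An example in three variables shows that the answer is negative in degree three.

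**Keywords** Quadratic complementarity problem · Tensor · Compactness · Uniqueness · Euler characteristic

**Mathematics Subject Classification** 90C33 · 15A69 · 14P10

## 1 Introduction

A complementarity problem is *globally uniquely solvable* (GUS) if it has exactly one solution for every choice of its constant vector. For *linear complementarity problems* this happens precisely when all principal minors of the matrix are positive [1, 2]. For *nonlinear complementarity problems*, Megiddo and Kojima [3] showed that the GUS property amounts to an associated mapping being a homeomorphism. To verify this, one usually needs an assumption that keeps solutions from escaping to infinity. Kojima and Saigal [4], for instance, combine positive principal minors with a condition at infinity.

*Quadratic complementarity problems* (QCPs) are defined by mappings $\mathcal Ax^2+Bx+c$, where $\mathcal A$ is a third-order tensor. Wang, Hu and Huang [5, Theorem 4.1] proved unique solvability under three groups of assumptions: copositivity conditions, a regularity condition linking $\mathcal A$, $B$ and $c$, and positive semidefiniteness of $n+1$ matrices whose null spaces meet in a prescribed way. Their assumptions force the mapping to be strictly monotone, but they do not require $\mathcal A$ to be an $R_0$ tensor.

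Much of the related work controls the behavior at infinity through the leading term. Bai et al. [6] obtained the GUS property for homogeneous problems with strong P tensors. Gowda and Sossa [7] developed a degree theory for weakly homogeneous problems. Hieu [8] proved the GUS property for strictly monotone polynomial variational inequalities under an $R_0$ assumption. Gowda [9, Theorem 6.1] showed that a polynomial problem with at most one solution for every constant vector is GUS, provided that its leading tensor is $R_0$. He observed that this proviso is unnecessary for homogeneous mappings, and left open whether it is needed in general.

In this article we characterize the GUS property of QCPs with no assumption on $\mathcal A$ or $B$. We also obtain compactness and existence results for problems whose Jacobian minors may vanish or change sign. The method follows an idea of Nollet and Xavier [10] and Balreira [11], who deduce the invertibility of a local diffeomorphism $G$ from the behavior of the scalar functions $\nu^\top G$. Our mappings are nonsmooth and need not be locally invertible, so we work with Euler characteristics and Schapira's inversion of the Radon transform [12].

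The article is organized as follows. Notation and the facts that we use about Euler characteristics are collected in Sect. 2. A topological version of the Frank–Wolfe theorem is proved in Sect. 3.1, together with a conservation law for weighted numbers of solutions. In Sect. 3.2, this law gives compactness when the support minor vanishes only on a bounded set (Theorem 3.1). It also gives existence for problems with $P_0$ Jacobians whose solution sets are all bounded (Theorem 3.2).

Uniqueness is studied in Sect. 4. The main result is Theorem 4.1, which contains the uniqueness theorem of [5] and settles Gowda's question for quadratic mappings. An extension to polyhedral sets and a cubic counterexample follow. The last section contains some concluding remarks.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $1$-norm. For $z\in\mathbb R^n$, let $z^+=\max\{z,0\}$, $z^-=z^+-z$ and $\operatorname{supp}z=\{i:z_i\ne0\}$. For an index set $\alpha$, the corresponding subvector and principal submatrix are $z_\alpha$ and $M_{\alpha\alpha}$. A matrix is a *$P$-matrix* (*$P_0$-matrix*) if all its principal minors are positive (nonnegative). Positive semidefinite matrices need not be symmetric. "Quadratic" means polynomial of degree at most two, and polyhedra are closed and convex.

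Let $\mathcal A=[a_{ijk}]\in\mathbb R^{n\times n\times n}$ and $B\in\mathbb R^{n\times n}$. Put $(\mathcal Ax^2)_i=\sum_{j,k}a_{ijk}x_jx_k$ and $F(x)=\mathcal Ax^2+Bx$. The QCP asks for $x\in\mathbb R^n$ such that
$$x\ge0,\qquad F(x)+c\ge0,\qquad x^\top(F(x)+c)=0. \tag{1}$$
Its solution set is denoted by $\operatorname{SOL}(\mathcal A,B,c)$. The tensor is *$R_0$* if $\operatorname{SOL}(\mathcal A,0,0)=\{0\}$, and *copositive* if $x^\top\mathcal Ax^2\ge0$ for all $x\ge0$.

We assume throughout that $a_{ijk}=a_{ikj}$, which can be arranged without changing $F$. With $D_j=[a_{ijk}]_{i,k=1}^n$, the Jacobian of $F$ is $J(x)=B+2\sum_jx_jD_j$, and
$$F(x)-F(y)=J\Big(\frac{x+y}{2}\Big)(x-y). \tag{2}$$
The use of (2) to prove injectivity is familiar from the quadratic case of the Jacobian problem; see [13].

**Definition 2.1** (*Support minor*) For $x\ge0$ with support $\alpha$, the *support minor* is $\Delta(x)=\det J(x)_{\alpha\alpha}$, with $\Delta(0)=1$. The point $x$ is *degenerate* if $\Delta(x)=0$.

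The *normal map* [3, 14] of the pair $(\mathcal A,B)$ is
$$N(z)=F(z^+)-z^-.$$
It is continuous, and quadratic on each closed orthant. The mapping $z\mapsto z^+$ is a bijection from $N^{-1}(-c)$ onto $\operatorname{SOL}(\mathcal A,B,c)$, with continuous inverse $x\mapsto x-F(x)-c$.

At a point $z$ with no zero coordinate, $N$ is smooth and its Jacobian determinant is $\Delta(z^+)$. We call such a point *regular* if $\Delta(z^+)\neq0$. A *regular value* is a point all of whose preimages are regular. We use the standard properties of the Brouwer degree $\deg(N,\Omega,y)$ and the invariance of domain; see [15, Sect. 2.1].

A function $\varphi:\mathbb R^n\to\mathbb Z$ is *constructible* if it is a finite integer combination of indicator functions $\mathbf 1_S$ of semialgebraic sets. Let $\chi$ be the finitely additive Euler characteristic of semialgebraic sets, which equals $(-1)^k$ on an open $k$-cell. In particular, it vanishes on half-open intervals. The integral $\int\varphi\,d\chi$ is defined by linearity from $\int\mathbf 1_S\,d\chi=\chi(S)$.

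Let $\chi_h(S)$ denote the alternating sum of the Betti numbers of $S$. It is a homotopy invariant, and it equals $\chi(S)$ when $S$ is compact. We use the following two facts.

**(E1)** [16, Chap. 4] If $f$ is a semialgebraic mapping and $\varphi$ is constructible, then $f_*\varphi(y):=\int_{f^{-1}(y)}\varphi\,d\chi$ is constructible, and $\int f_*\varphi\,d\chi=\int\varphi\,d\chi$.

**(E2)** [17, Sect. 1 and Proposition 1.2] For constructible $\varphi$, the number
$$\mathbb D\varphi(z):=\int_{\|u-z\|<r}\varphi(u)\,d\chi$$
is the same for all small $r>0$, and $\mathbb D\varphi$ is constructible. If $\varphi$ has compact support and $f:\mathbb R^n\to\mathbb R^k$ is continuous and semialgebraic, then $f_*\mathbb D\varphi=\mathbb Df_*\varphi$. In particular, $\int\mathbb D\varphi\,d\chi=\int\varphi\,d\chi$ for such $\varphi$.

The next lemma is standard, and we include its short proof.

**Lemma 2.1** *If $S\subseteq\mathbb R^n$ is closed and semialgebraic, then $\int\mathbb D\mathbf 1_S\,d\chi=\chi_h(S)$.*

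*Proof* Let $f(z)=\|z\|$ and $S_R=S\cap\{f\le R\}$. For large $R$, the functions $f_*\mathbf 1_S$ and $f_*\mathbb D\mathbf 1_S$ are constant on $(R-1,\infty)$, and $S_R$ is a deformation retract of $S$ by semialgebraic triviality [18, Sect. 9.3]. Since $\chi$ vanishes on half-open intervals, (E1) and (E2) give
$$\int_{\{f\ge R\}}\mathbb D\mathbf 1_S\,d\chi=0,\qquad \int_{\{f=R\}}\mathbb D\mathbf 1_{S_R}\,d\chi=(\mathbb Df_*\mathbf 1_{S_R})(R)=0.$$
The functions $\mathbb D\mathbf 1_S$ and $\mathbb D\mathbf 1_{S_R}$ agree on $\{f<R\}$, and the second vanishes on $\{f>R\}$. Hence $\int\mathbb D\mathbf 1_S\,d\chi=\int\mathbb D\mathbf 1_{S_R}\,d\chi=\chi(S_R)=\chi_h(S)$. □

## 3 Nonemptiness and Compactness

### 3.1 Counting Solutions via a Frank–Wolfe-Type Theorem

The Frank–Wolfe theorem [19] says that a sublevel set of a quadratic function on a polyhedron is nonempty whenever all higher sublevel sets are nonempty. We need the same continuity for the homotopy type. The proof combines Łojasiewicz's retraction by descent with an estimate of the kind used by Luo and Tseng [20].

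**Proposition 3.1** *Let $g$ be a quadratic function, let $P$ be a polyhedron, and put $P_t=\{x\in P:g(x)\le t\}$. For each $t\in\mathbb R$ and all sufficiently small $\varepsilon>0$, the set $P_t$ is a deformation retract of $P_{t+\varepsilon}$.*

*Proof* We may take $t=0$. We first claim that there are $\kappa,\varepsilon_0>0$ such that, for the affine hull $E$ of any face of $P$,
$$\|\nabla(g|_E)(u)\|^2\ge\kappa\, g(u)\quad\text{whenever } u\in E,\ 0<g(u)\le\varepsilon_0. \tag{3}$$
There are finitely many faces, so it suffices to treat one.

If $g|_E$ has no critical point, the range of its gradient is an affine subspace missing the origin, and (3) follows. Otherwise, $g|_E=g_0+\sum_j\mu_j\xi_j^2$ in suitable orthonormal affine coordinates. Thus $\|\nabla(g|_E)\|^2\ge\kappa|g-g_0|$ for some $\kappa>0$. This gives (3) at once if $g_0\le0$, and with $\varepsilon_0\le g_0/2$ if $g_0>0$.

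Fix $0<\varepsilon\le\varepsilon_0$, and let $L>0$ be a Lipschitz constant of $\nabla g$. For $x\in P$ with $0<g(x)\le\varepsilon$, let $T(x)$ be the projection of $x-\nabla g(x)/L$ onto $P$, and put $d=T(x)-x$. The projection inequality gives $\nabla g(x)^\top d\le-L\|d\|^2$. Therefore, for $0\le\theta\le1$,
$$\frac{\partial}{\partial\theta}g(x+\theta d)\le-(1-\theta)L\|d\|^2,\qquad g(x+\theta d)\le g(x)-\frac{\theta L}{2}\|d\|^2. \tag{4}$$

Let $E$ be the affine hull of the face containing $T(x)$ in its relative interior. The vector $\nabla g(x)+Ld$ is orthogonal to the directions of $E$, so
$$\|\nabla(g|_E)(T(x))\|\le\|\nabla g(T(x))-\nabla g(x)-Ld\|\le2L\|d\|.$$
If $g(T(x))>0$, then (3) and (4) yield $\kappa g(T(x))\le8L\,[g(x)-g(T(x))]$. Whatever the sign of $g(T(x))$, we conclude that
$$g(T(x))\le\lambda g(x),\qquad\text{where }\lambda=\frac{8L}{8L+\kappa}<1.$$

In particular, $d\ne0$. By (4), $g$ is strictly decreasing along the segment from $x$ to $T(x)$. This segment thus contains a unique point $\Phi(x)$ with $g(\Phi(x))=\lambda g(x)$, and $\Phi(x)$ depends continuously on $x$. The second inequality in (4) gives
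$$\|\Phi(x)-x\|^2\le2g(x)/L.$$
Setting $\Phi(x)=x$ on $P_0$ therefore defines a continuous mapping $\Phi:P_\varepsilon\to P_\varepsilon$, and
$$\|\Phi^{k+1}(x)-\Phi^k(x)\|\le(2\lambda^k\varepsilon/L)^{1/2}\quad\text{for all }x\in P_\varepsilon.$$

The iterates converge uniformly to a mapping into $P_0$. Moving linearly from $\Phi^k(x)$ to $\Phi^{k+1}(x)$ during the time interval $[1-2^{-k},1-2^{-k-1}]$, and taking the limit at time $1$, gives the required deformation. □

**Definition 3.1** (*Admissibility*) Let $G:\mathbb R^n\to\mathbb R^n$ be continuous and semialgebraic. A closed semialgebraic set $S$ is *$G$-admissible* if, for each $\nu\in\mathbb R^n$ and $t\in\mathbb R$,
$$\chi_h(S\cap\{\nu^\top G\le t+\varepsilon\})=\chi_h(S\cap\{\nu^\top G\le t\})$$
for all sufficiently small $\varepsilon>0$. A function is *$G$-admissible* if it is a finite integer combination of indicator functions of such sets.

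By Proposition 3.1, every polyhedron on which $G$ is quadratic is $G$-admissible. If finitely many such polyhedra cover $\mathbb R^n$, then the constant function $1$ is $G$-admissible, by inclusion–exclusion.

**Proposition 3.2** (*Conservation law*) *Let $G:\mathbb R^n\to\mathbb R^n$ be continuous and semialgebraic, and let $\varphi$ be $G$-admissible. Suppose that for every $y$ there is a closed ball $K$, containing $G^{-1}(y)$ in its interior, such that $G_*(\varphi\mathbf 1_K)$ is constant near $y$. Then $G_*\varphi$ is constant on $\mathbb R^n$.*

*Proof* Put $m=G_*\varphi$ and $M=\int m\,d\chi$. Fix a unit vector $\nu$, and let
$$H_t=\{y:\nu^\top y\le t\},\qquad \psi_t=\varphi\cdot(\mathbf 1_{H_t}\circ G),\qquad h(t)=\int_{\nu^\top y=t}m\,d\chi.$$

Take a point $y$ and the corresponding ball $K$. The functions $\mathbb D\psi_t$ and $\mathbb D(\psi_t\mathbf 1_K)$ agree on $G^{-1}(y)$. Moreover, $G_*(\psi_t\mathbf 1_K)$ equals $m(y)\mathbf 1_{H_t}$ near $y$. It follows from (E2) that
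$$(G_*\mathbb D\psi_t)(y)=m(y)\,(\mathbb D\mathbf 1_{H_t})(y).$$
The function $\mathbb D\mathbf 1_{H_t}$ equals $(-1)^n$ in the interior of $H_t$ and vanishes elsewhere. Hence, by (E1),
$$\int\mathbb D\psi_t\,d\chi=(-1)^n\int_{(-\infty,t)}h\,d\chi. \tag{5}$$

By Lemma 2.1 and admissibility, the left side of (5) is unchanged when $t$ is increased by a small $\varepsilon>0$. Consequently,
$$0=\int_{[t,t+\varepsilon)}h\,d\chi=h(t)-\lim_{s\downarrow t}h(s).$$
The same argument for $-\nu$ shows that $h$ is left continuous. Thus the integer-valued function $h$ is constant. Since $\int h\,d\chi=M$ and $\chi(\mathbb R)=-1$, we have shown that the integral of $m$ over every hyperplane is $-M$.

We finish with the double counting of [12]. Fix $y_0$, and integrate $m(y)$ over
$$\{(\nu,y):\|\nu\|=1,\ \nu^\top(y-y_0)=0\}$$
in both orders. Write $s_k=1+(-1)^k$ for the Euler characteristic of the $k$-sphere, so that $s_{-1}=0$. Then (E1) gives
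$$-Ms_{n-1}=m(y_0)s_{n-1}+(M-m(y_0))s_{n-2}.$$
Thus $m(y_0)=(-1)^nM$ for every $y_0$. □

### 3.2 Compact Solution Sets

We first express the degree of the normal map through a constructible weight. The fibers are allowed to be infinite.

**Lemma 3.1** *For every pair $(\mathcal A,B)$ there is a constructible function $\iota$, nonzero at only finitely many points of each fiber of $N$, with the following properties.*

(a) *If $\Omega$ is bounded and open and $y\notin N(\partial\Omega)$, then*
$$\sum_{z\in\Omega\cap N^{-1}(y)}\iota(z)=\deg(N,\Omega,y).$$
*In particular, $\iota(z)=\operatorname{sign}\Delta(z^+)$ at regular points.*

(b) *The value $\iota(z)$ depends only on $z^+$ and $\operatorname{supp}z^-$.*

*Proof* The nonregular values form a semialgebraic set. It has measure zero, by Sard's theorem and the local Lipschitz continuity of $N$. Hence it lies in the zero set of a nonzero polynomial. Choose a vector $v$ at which the leading form of this polynomial does not vanish. Then, for every $y$, the point $y+sv$ is a regular value for all small $s>0$.

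The fibers over regular values are discrete and semialgebraic, so they are finite, with uniformly bounded cardinalities. For fixed $y$ and small $s>0$, the points of $N^{-1}(y+sv)$ form finitely many continuous semialgebraic arcs $u_j(s)$. Along each arc, $\Delta(u_j(s)^+)$ has constant sign. As $s\downarrow0$, each arc either tends to infinity or converges to a point of $N^{-1}(y)$.

For $z\in N^{-1}(y)$, define $\iota(z)$ as the sum of the signs of the arcs converging to $z$. Equivalently,
$$\iota(z)=\lim_{r\downarrow0}\,\lim_{s\downarrow0}\sum_{\substack{\|u-z\|<r\\ N(u)=N(z)+sv}}\operatorname{sign}\Delta(u^+).$$
The number of summands is uniformly bounded, so $\iota$ is constructible by the Tarski–Seidenberg theorem. Property (a) follows from $\deg(N,\Omega,y)=\deg(N,\Omega,y+sv)$ for small $s$.

Suppose that $z$ and $z'$ have the same positive part and the same negative indices. For $u$ near $z$, we have $(u+z'-z)^+=u^+$ and $N(u+z'-z)=N(u)+z'-z$. This proves (b). □

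**Lemma 3.2** *Suppose that the set of degenerate points is bounded. Then every fiber of $N$ is bounded, and the integer*
$$\deg(\mathcal A,B):=\sum_{z\in N^{-1}(y)}\iota(z)$$
*does not depend on $y$.*

*Proof* Choose $\rho>0$ such that $\Delta(x)\ne0$ whenever $x\ge0$ and $\|x\|_1\ge\rho$. By a *cell* $\sigma$ we mean the set of all vectors with a given sign pattern in $\{+,0,-\}^n$. Let $U_\sigma$ be the open set obtained by imposing only the nonzero signs of this pattern. Let
$$\sigma^\rho=\{z\in\sigma:\|z^+\|_1>2\rho\},$$
which is a convex set. We claim that
$$z\in\sigma^\rho,\quad u\in U_\sigma,\quad N(u)=N(z)\quad\Longrightarrow\quad u=z. \tag{6}$$

Indeed, $\alpha=\operatorname{supp}u^+$ contains $\operatorname{supp}z^+$, and both $u^-$ and $z^-$ vanish on $\alpha$. Hence $F(u^+)_\alpha=F(z^+)_\alpha$. The midpoint of $u^+$ and $z^+$ has support $\alpha$ and $1$-norm greater than $\rho$, so it is not degenerate. By (2), $u^+=z^+$, and then $u^-=z^-$.

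By (6), a fiber $N^{-1}(y)$ meets each $\sigma^\rho$ at most once. Thus $z^+$ is bounded on the fiber, and so is $z^-=F(z^+)-y$.

Next, let $z\in\sigma^\rho$, and let $\Omega$ be an open ball around $z$ with closure in $U_\sigma$. By (6) and Lemma 3.1(a),
$$\iota(z')=\deg(N,\Omega,N(z'))\quad\text{for } z'\in\sigma^\rho\cap\Omega.$$
Therefore $\iota$ is locally constant, and hence constant, on $\sigma^\rho$. Denote its value there by $a_\sigma$, and put $a_\sigma=0$ if $\sigma^\rho$ is empty.

We now show that $\iota$ is $N$-admissible. Each $\mathbf 1_\sigma$ is an alternating sum of indicator functions of the faces of the closure of $\sigma$. These faces are admissible by Proposition 3.1. It remains to consider
$$\iota_0=\iota-\sum_\sigma a_\sigma\mathbf 1_\sigma.$$
This function vanishes when $\|z^+\|_1>2\rho$, and it depends only on $z^+$ and $\operatorname{supp}z^-$.

By triangulation, a constructible function with bounded support on a closed face of $\mathbb R^n_+$ is an integer combination of indicator functions of compact semialgebraic subsets of that face. Apply this in the variable $z^+$, and inclusion–exclusion in the variable $z^-$. We find that $\iota_0$ is an integer combination of indicator functions of sets
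$$S=\{x-w:x\in C,\ w\ge0,\ \operatorname{supp}w\subseteq\gamma\},$$
where $\gamma$ is an index set and $C\subseteq\{x\ge0:x_\gamma=0\}$ is compact and semialgebraic.

On such a set, $\nu^\top N(x-w)=\nu^\top F(x)-\nu^\top w$. Put $S_t=S\cap\{\nu^\top N\le t\}$. There are two cases.

- Suppose that $\nu_i>0$ for some $i\in\gamma$. Moving $w$ linearly to $\nu_i^{-1}(\nu^\top F(x)-t)^+e_i$, where $e_i$ is the $i$th unit vector, deforms $S_t$ onto a copy of $C$. Thus $\chi_h(S_t)$ is independent of $t$.
- Suppose that $\nu_\gamma\le0$. Moving $w$ linearly to zero deforms $S_t$ onto the compact set $C_t=C\cap\{\nu^\top F\le t\}$. For small $\varepsilon>0$, the difference $\chi(C_{t+\varepsilon})-\chi(C_t)$ is, by (E1), the integral of a constant over $(t,t+\varepsilon]$. It is therefore zero.

Hence $S$ is admissible, and so is $\iota$.

Finally, let $K$ be a closed ball containing $N^{-1}(y)$ in its interior. For $y'$ near $y$, Lemma 3.1(a) gives $N_*(\iota\mathbf 1_K)(y')=\deg(N,\operatorname{int}K,y')$, which is constant. Proposition 3.2 completes the proof. □

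**Theorem 3.1** (*Compact solution sets*) *Suppose that the set $\{x\ge0:\Delta(x)=0\}$ is bounded. Then the sets $\operatorname{SOL}(\mathcal A,B,c)$ are compact, and they are uniformly bounded when $c$ ranges over a bounded set.*

*They are nonempty for every $c$ if $\deg(\mathcal A,B)\neq0$. This holds under either of the following conditions:*

(a) *$\operatorname{SOL}(\mathcal A,B,c^0)=\{0\}$ for some $c^0>0$, in which case $\deg(\mathcal A,B)=1$;*

(b) *$\Delta(x)>0$ for all $x\ge0$ outside a bounded set.*

*Proof* For the first assertion, we show by induction on $n$ that $N$ is proper, that is, that preimages of bounded sets are bounded.

On the half-space $\{z_i\le0\}$, the components $N_j$ with $j\neq i$ form the normal map of the pair obtained by deleting the index $i$. That pair also has a bounded set of degenerate points. By induction, a bound on $N(z)$ bounds the coordinates $z_j$ with $j\ne i$; for $n=1$ there are none. It then bounds $z_i=N_i(z)-F_i(z^+)$ as well. Thus $N$ is proper on the complement of the open positive orthant $\mathbb R^n_{++}$.

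Suppose that $\|z^k\|\to\infty$ and $y^k=N(z^k)\to y$. Take $\rho$ as in Lemma 3.2. Choose an open ball $\Omega$, centered at zero and of radius greater than $\rho$, that contains $N^{-1}(y)$ and every $z\notin\mathbb R^n_{++}$ with $\|N(z)-y\|\le1$. For large $k$,
$$\deg(N,\Omega,y^k)=\deg(N,\Omega,y)=\deg(\mathcal A,B).$$

By Lemmas 3.1 and 3.2, the values of $\iota$ on $N^{-1}(y^k)\setminus\Omega$ sum to zero. For large $k$, this set contains $z^k$ and lies in the convex set $\{z>0:\|z\|_1>\rho\}$. There $\iota=\operatorname{sign}\Delta$ is a nonzero constant, which is a contradiction. Hence $N$ is proper.

If $\deg(\mathcal A,B)\ne0$, no fiber of $N$ is empty. Under (a), the fiber over $-c^0$ is the single point $-c^0$, near which $N$ is the identity. Thus the degree is one.

Under (b), enlarge $\rho$ so that $\Delta(x)>0$ for $\|x\|_1\ge\rho$. The polynomial $s\mapsto F_1(se_1)$ has derivative $\Delta(se_1)>0$ for large $s$, so it tends to $+\infty$. Choose $s>\rho$ with
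$$F_1(se_1)>\mu:=\max\{F_1(x):x\ge0,\ \|x\|_1\le\rho\}.$$
The mapping $N$ is a local diffeomorphism at $(s,-1,\dots,-1)^\top$, so its range contains a regular value $y$ with $y_1>\mu$. Every $z\in N^{-1}(y)$ satisfies $F_1(z^+)\ge y_1>\mu$. Hence $\|z^+\|_1>\rho$ and $\iota(z)=1$. It follows that $\deg(\mathcal A,B)\ge1$. □

Condition (a) is the one used in [9, Theorem 5.1(b)], where the leading tensor is assumed to be $R_0$.

The next result allows $\Delta$ to vanish even on whole faces. The first part of its proof is the usual argument for limits of injective mappings; compare Gowda and Sznajder [21]. The conservation law supplies existence.

**Theorem 3.2** *Suppose that $(\mathcal A,B)$ is a limit of pairs for which (1) has at most one solution for every $c$. This holds, in particular, if $J(x)$ is a $P_0$-matrix for all $x\ge0$. If $\operatorname{SOL}(\mathcal A,B,c)$ is bounded (possibly empty) for every $c$, then it is nonempty, compact and contractible for every $c$.*

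*Proof* In the $P_0$ case, $J(x)+\varepsilon I$ is a $P$-matrix for all $x\ge0$ and $\varepsilon>0$. If $x,x'$ solve the same problem with data $(\mathcal A,B+\varepsilon I)$, then complementarity and (2) give
$$(x-x')_i\Big[\Big(J\big(\tfrac{x+x'}2\big)+\varepsilon I\Big)(x-x')\Big]_i\le0\quad\text{for all }i.$$
This forces $x=x'$ [2, Sect. 3.3]. Hence the $P_0$ case is covered by the first hypothesis.

Under that hypothesis, $N$ is a locally uniform limit of continuous injective mappings $N_k$. Let $Z=N^{-1}(y)$ be a nonempty fiber, let $\Omega$ be a bounded open neighborhood of $Z$, and put
$$4\delta=\operatorname{dist}(y,N(\partial\Omega)),\qquad V=\{y':\|y'-y\|<2\delta\}.$$
For large $k$, we have $\|N_k-N\|<\delta$ on $\overline\Omega$. The open set $N_k(\Omega)$ then meets $V$. Its boundary lies in $N_k(\partial\Omega)$ and so misses $V$. Hence $V\subseteq N_k(\Omega)$, and injectivity gives
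$$Z\subseteq N_k^{-1}(V)\subseteq\Omega. \tag{7}$$

The compact semialgebraic set $Z$ is a retract of some open neighborhood. Taking $\Omega$ inside that neighborhood, we see from (7) that $Z$ is a retract of $N_k^{-1}(V)$, which is homeomorphic to a ball. Thus every nonempty fiber of $N$ is contractible and has $\chi=1$.

For $y'\in V$, a cluster point of the sequence $N_k^{-1}(y')$ belongs to $N^{-1}(y')$. Conversely, if $N(z)=y'$, then $N_k(z)\in V$ for large $k$, so $z\in\Omega$. Therefore $N_*\mathbf 1_K=1$ on $V$ for any closed ball $K\supseteq\Omega$.

If instead $N^{-1}(y)$ is empty, then $N_*\mathbf 1_K=0$ near $y$ for any closed ball $K$. Proposition 3.2, with $\varphi=1$, now shows that $\chi(N^{-1}(y))$ is constant. Some fiber is nonempty, so the constant is one and every fiber is nonempty. □

The first example lies outside the copositive, $R_0$ and $P_0$ classes.

**Example 3.1** For $b\in\mathbb R$, let
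$$F(x)=(x_1+bx_2-x_1x_2-x_2^2,\ \ x_1+x_2)^\top.$$
The tensor is not $R_0$, since $\mathcal Ae_1^2=0$. It is not copositive, since $x^\top\mathcal Ax^2=-x_1x_2(x_1+x_2)$. The diagonal entry $1-x_2$ of $J(x)$ takes negative values. On the other hand, $\Delta=1$ on the two axes, and
$$\Delta(x)=1-b+x_1+x_2\quad\text{for }x>0.$$
By Theorem 3.1(b), the solution set is nonempty and compact for every $b$ and every $c$.

The second example shows that boundedness of all solution sets cannot replace the first hypothesis of either theorem.

**Example 3.2** Let $F(x)=(x_1,\ x_2-x_3^2,\ x_3-x_1x_2)^\top$. A solution has $x_1=(-c_1)^+$ and $x_2=(x_3^2-c_2)^+$. The last complementarity condition then leaves finitely many values of $x_3$. Thus all solution sets are finite, and zero is the only solution when $c>0$.

Nevertheless, there is no solution for $c=(-1,0,-1)^\top$, because $x_3-x_3^2-1<0$. Moreover, $(1/s,s^2,s)^\top$ is a solution for $c=(-1/s,0,0)^\top$ and every $s>0$. So uniform boundedness fails too.

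## 4 Uniqueness

We can now characterize the GUS property.

**Theorem 4.1** *For every pair $(\mathcal A,B)$, the following statements are equivalent:*

(a) *the QCP (1) has exactly one solution for every $c\in\mathbb R^n$;*

(b) *the QCP (1) has at most one solution for every $c\in\mathbb R^n$;*

(c) *$\Delta(x)>0$ for all $x\ge0$, and $\operatorname{SOL}(\mathcal A,B,c^0)=\{0\}$ for some $c^0>0$.*

*When they hold, the solution depends continuously on $c$.*

*Proof* Clearly (a) implies (b).

Assume (b). Zero solves (1) for every $c^0>0$, so the second condition in (c) holds.

Suppose that $\Delta(x)=0$, and let $\alpha=\operatorname{supp}x$. Choose $v\ne0$, supported in $\alpha$, with $J(x)_{\alpha\alpha}v_\alpha=0$. For small $\varepsilon>0$, the points $x\pm\varepsilon v$ are nonnegative with support $\alpha$, and (2) gives $F(x+\varepsilon v)_\alpha=F(x-\varepsilon v)_\alpha$. Both points solve (1) if $c_\alpha=-F(x+\varepsilon v)_\alpha$ and the other components of $c$ are large. This contradicts (b).

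There are thus no degenerate points, and Theorem 3.1(a) gives $\deg(\mathcal A,B)=1$. Given $x\ge0$, replace its zero coordinates by $-1$ to obtain a regular point $z$ with $z^+=x$. By (b), $z$ is the only point of its fiber. Hence
$$\operatorname{sign}\Delta(x)=\iota(z)=\deg(\mathcal A,B)=1,$$
and (c) follows.

Assume (c). Again $\deg(\mathcal A,B)=1$. By (2), two solutions of the same problem with the same support coincide, so the fibers of $N$ are finite.

We claim that $\iota(z)\ge1$ for every $z$. Choose an open ball $\Omega$ around $z$ whose closure contains no other point of the fiber of $z$. Regular points are dense, $N$ is open near each of them, and regular values are dense. Hence there are points $z'$ arbitrarily close to $z$ for which $N(z')$ is a regular value. For such a point close enough to $z$, positivity of $\Delta$ gives
$$\iota(z)=\deg(N,\Omega,N(z'))=\#\big(\Omega\cap N^{-1}(N(z'))\big)\ge1.$$

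By Lemma 3.2, the values of $\iota$ on each fiber sum to one. Each fiber is therefore a single point, which proves (a). Finally, $N^{-1}$ is continuous by invariance of domain, and the solution is $(N^{-1}(-c))^+$. □

Condition (c) involves only one minor at each point. In particular, the determinant belonging to a face may vanish on the boundary of that face.

**Corollary 4.1** *Suppose that $J(x)$ is a $P_0$-matrix for all $x\ge0$. Then (1) has exactly one solution for every $c$ if and only if there is no degenerate point. In particular, (1) has exactly one solution for every $c$ if $B,D_1,\dots,D_n$ are positive semidefinite and*
$$\Big(B+\sum_{i\in\alpha}D_i\Big)_{\alpha\alpha}\ \text{is positive definite for every nonempty }\alpha\subseteq\{1,\dots,n\}. \tag{8}$$

*Proof* A nonzero solution $x$ for $c^0>0$, with support $\alpha$, would satisfy
$$J(x/2)_{\alpha\alpha}x_\alpha=F(x)_\alpha=-c^0_\alpha<0.$$
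A $P_0$-matrix cannot map a positive vector to a negative one [2, Sect. 3.4]. Since $\Delta\ge0$, the first assertion follows from Theorem 4.1.

Under the semidefiniteness assumptions, $J(x)$ is positive semidefinite for $x\ge0$, and hence is a $P_0$-matrix. Let $\alpha=\operatorname{supp}x$, and let $v$ be supported in $\alpha$ with $J(x)_{\alpha\alpha}v_\alpha=0$. Then
$$0=v^\top Bv+2\sum_{i\in\alpha}x_i\,v^\top D_iv.$$
Every term vanishes, and (8) gives $v=0$. □

For $\mathcal A=0$, Theorem 4.1 and Corollary 4.1 give the $P$-matrix theorem of [1].

They also contain [5, Theorem 4.1]. Both alternatives of that theorem assume that $B,D_1,\dots,D_n$ are positive semidefinite. Write $\operatorname{null}(M)=\{v:v^\top Mv=0\}$.

(i) Alternative (a) gives $\operatorname{null}(B)\cap\operatorname{null}(D_i)\cap\operatorname{null}(D_j)=\{0\}$ for $i\neq j$. This yields (8) for $|\alpha|\ge2$. It also assumes that $\mathbb R^n_+$ is covered by a cone on which $B$ is positive definite and a cone on which $\mathcal A$ is strictly copositive. Applied to $e_i$, this gives $b_{ii}+a_{iii}>0$, which is (8) for $\alpha=\{i\}$.

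(ii) Alternative (b) gives $\operatorname{null}(B)\cap\operatorname{null}(D_i)=\{0\}$ for every $i$, and (8) follows directly.

Consequently, the regularity condition and the $K$-positive semidefinite plus condition of [5] can be deleted from that theorem, and its conclusion holds for every $c$.

In this comparison, we read [5, Theorem 4.1] with the convention $a_{ijk}=a_{ikj}$, which its proof uses. The convention is needed. Take $n=2$, $B=I$, and the nonsymmetric tensor whose only nonzero entries are $a_{112}=-1$ and $a_{211}=1$. The other hypotheses of that theorem hold, but $(0,2)^\top$ and $(1,1)^\top$ both solve the problem for $c=(0,-2)^\top$.

The next example shows that neither condition in Theorem 4.1(c) implies the other.

**Example 4.1** In Example 3.1, a solution for $c^0>0$ must have $x_2=0$, and then $x_1=0$. The second condition in (c) therefore holds for every $b$, while the first holds exactly when $b\le1$. Thus that problem is GUS if and only if $b\le1$. This includes $b=1$, where $J(0)$ is singular.

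Now let
$$F(x)=(x_1^2-4x_1x_2+2x_2^2,\ \ 2x_1^2-4x_1x_2+x_2^2)^\top.$$
The support minor equals $2x_i$ on the $i$th positive half-axis, and $8x_1^2-12x_1x_2+8x_2^2$ for $x>0$. It is therefore positive everywhere. However, both $0$ and $(1,1)^\top$ are solutions for $c=(1,1)^\top$.

The equivalence of (a) and (b) extends to polyhedral sets, where even a local form of uniqueness suffices. For a nonempty polyhedron $P$ with projection $\Pi_P$, consider the variational inequality
$$x\in P,\qquad (F(x)+c)^\top(u-x)\ge0\quad\text{for all }u\in P. \tag{9}$$
Its solutions correspond bijectively to the preimages of $-c$ under the normal map $N_P(z)=F(\Pi_Pz)+z-\Pi_Pz$ [14, 15].

**Theorem 4.2** *Let $F$ be quadratic and let $P$ be a nonempty polyhedron. The following statements are equivalent: (9) has exactly one solution for every $c$; (9) has at most one solution for every $c$; the mapping $N_P$ is locally injective.*

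*Proof* It suffices to show that local injectivity implies bijectivity. The projection $\Pi_P$ is piecewise affine [15, Sect. 4.1]. Thus $N_P$ is quadratic on each of finitely many polyhedra covering $\mathbb R^n$, and the function $1$ is $N_P$-admissible.

By invariance of domain, $N_P$ is a local homeomorphism. Its fibers are discrete and semialgebraic, hence finite. If a closed ball $K$ contains $N_P^{-1}(y)$ in its interior, then the number of preimages in $K$ is constant near $y$.

By Proposition 3.2, all fibers have the same finite cardinality. A local homeomorphism with this property is a covering map. Since $\mathbb R^n$ is connected and simply connected, $N_P$ is bijective. □

Our last example shows that uniqueness for every $c$ no longer implies existence in degree three. It is built on the classical polynomial $(sy-1)^2+y^2$, which does not attain its infimum. An extra variable lowers the degree, as in the reductions of [13].

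**Example 4.2** On $\mathbb R^3_+$, put $s=1+x_1$ and $q=sx_2-1$, and define
$$f_2=sq,\qquad f_3=x_3-s-q,\qquad f_1=f_3^2-q^2-x_2^2-f_2.$$
Since $f_3^2-q^2=(x_3-s)^2-2(x_3-s)q$, the mapping $f$ has degree three. Consider (1) with $f$ in place of $F$.

For given $c$ and $s\ge1$, the second and third complementarity conditions determine
$$x_2=\frac{(s-c_2)^+}{s^2},\qquad x_3=(s+q-c_3)^+.$$
After substitution, $f_1$ becomes a continuous, piecewise rational function $\omega(s)$. On a piece where $x_3>0$, $f_3$ is constant. On a piece where $x_3=0$, we have $\omega=s^2+f_2-x_2^2$. On a piece where $x_2>0$, $f_2$ is constant, so $q'=-q/s$ and $x_2'=-(2q+1)/s^2$. We obtain
$$\omega'(s)=\begin{cases}1,&x_2=0,\ x_3>0,\\[1mm] 2s-1,&x_2=0,\ x_3=0,\\[1mm] 2s+2(q+1)(2q+1)/s^3,&x_2>0,\ x_3=0,\\[1mm] 2q^2/s+2(q+1)(2q+1)/s^3,&x_2>0,\ x_3>0.\end{cases}$$

The third expression is at least $7/4$, because $(q+1)(2q+1)\ge-1/8$. The fourth is at least $2(3q^2+3q+1)/s^3>0$. Thus $\omega$ is strictly increasing, and the problem has at most one solution for every $c$.

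Now take $c=0$. Since $s+q=x_1+sx_2\ge0$, a solution must have $f_3=0$. Then $f_1+f_2=-q^2-x_2^2<0$, which contradicts feasibility. Hence there is no solution. Replacing $f$ by $f-f(0)$ merely translates $c$, so the normalization $f(0)=0$ used in [9] does not affect the example.

## 5 Conclusions

We have characterized the QCPs that are uniquely solvable for every constant vector. For quadratic mappings, uniqueness for every constant vector already implies existence, both on the orthant and on any nonempty polyhedron. For cubic mappings it does not. The same conservation law yields compactness when the degenerate points form a bounded set, and existence for problems with $P_0$ Jacobians whose solution sets are all bounded.

These results concern the whole family of problems obtained by varying $c$. Theorems 3.1 and 3.2 complement, but do not contain, the existence results for $R_0$ tensors and those for an individual vector, such as [5, Proposition 3.3]. Testing positivity of the support minor includes the recognition of $P$-matrices, so an efficient general test should not be expected. Condition (8) is one case in which the question reduces to finitely many matrices, and it would be useful to find others.

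## References

1. Samelson, H., Thrall, R.M., Wesler, O.: A partition theorem for Euclidean $n$-space. Proc. Am. Math. Soc. **9**, 805–807 (1958)
2. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
3. Megiddo, N., Kojima, M.: On the existence and uniqueness of solutions in nonlinear complementarity theory. Math. Program. **12**, 110–130 (1977)
4. Kojima, M., Saigal, R.: On the number of solutions to a class of complementarity problems. Math. Program. **21**, 190–203 (1981)
5. Wang, J., Hu, S., Huang, Z.-H.: Solution sets of quadratic complementarity problems. J. Optim. Theory Appl. **176**, 120–136 (2018)
6. Bai, X.-L., Huang, Z.-H., Wang, Y.: Global uniqueness and solvability for tensor complementarity problems. J. Optim. Theory Appl. **170**, 72–84 (2016)
7. Gowda, M.S., Sossa, D.: Weakly homogeneous variational inequalities and solvability of nonlinear equations over cones. Math. Program. **177**, 149–171 (2019)
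8. Hieu, V.T.: Solution maps of polynomial variational inequalities. J. Glob. Optim. **77**, 807–824 (2020)
9. Gowda, M.S.: Polynomial complementarity problems. Pac. J. Optim. **13**, 227–241 (2017). Statements are numbered as in arXiv:1609.05267
10. Nollet, S., Xavier, F.: Global inversion via the Palais–Smale condition. Discrete Contin. Dyn. Syst. **8**, 17–28 (2002)
11. Balreira, E.C.: Foliations and global inversion. Comment. Math. Helv. **85**, 73–93 (2010)
12. Schapira, P.: Tomography of constructible functions. In: Applied Algebra, Algebraic Algorithms and Error-Correcting Codes. Lecture Notes in Computer Science, vol. 948, pp. 427–435. Springer, Berlin (1995)
13. Bass, H., Connell, E.H., Wright, D.: The Jacobian conjecture: reduction of degree and formal expansion of the inverse. Bull. Am. Math. Soc. **7**, 287–330 (1982)
14. Robinson, S.M.: Normal maps induced by linear transformations. Math. Oper. Res. **17**, 691–714 (1992)
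15. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
16. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
17. McCrory, C., Parusiński, A.: Algebraically constructible functions. Ann. Sci. Éc. Norm. Supér. **30**, 527–552 (1997)
18. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
19. Frank, M., Wolfe, P.: An algorithm for quadratic programming. Nav. Res. Logist. Q. **3**, 95–110 (1956)
20. Luo, Z.-Q., Tseng, P.: Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. SIAM J. Optim. **2**, 43–54 (1992)
21. Gowda, M.S., Sznajder, R.: Weak univalence and connectedness of inverse images of continuous functions. Math. Oper. Res. **24**, 255–261 (1999)
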